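\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\allowdisplaybreaks

\title{Noncentrality thresholds for the log-concavity of gamma differences and sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the differences of two independent noncentral gamma random variables that have a log-concave density. Let the shapes be $a_1\le a_2$. Log-concavity is known to hold when $a_1\ge1$. For $a_1<1$, we prove that it never holds if $a_1+a_2\le3$, and that if $a_1+a_2>3$ it holds exactly when the first noncentrality parameter reaches a finite positive threshold. The threshold is determined by an explicit inequality between Kummer functions when $a_2\le3$ and the second variable is central, and it is found up to a factor depending only on $a_1$ when $a_2\ge3$. We also obtain threshold classifications of log-concavity and log-convexity for sums of two variables with unequal scales. For any finite linear combination, we decide whether log-concavity holds for all, some or none of the noncentrality parameters.
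\end{abstract}

\section{Introduction}\label{sec:intro}

Given $a,b>0$ and $\lambda\ge0$, the noncentral gamma law $\Gamma(a,b,\lambda)$ is the law of a random variable $G$ with
\begin{equation}\label{eq:mgf}
\EE[e^{tG}]=(1-bt)^{-a}\exp\left(\frac{\lambda bt}{1-bt}\right),\qquad t<1/b.
\end{equation}
Its density is $f_{a,b,\lambda}(x)=b^{-a}e^{-\lambda-x/b}g_{a,\lambda/b}(x)$, where
\begin{equation}\label{eq:g}
g_{a,c}(x):=\sum_{k=0}^\infty\frac{c^kx^{a+k-1}}{k!\,\Gamma(a+k)},\qquad x>0,
\end{equation}
has Laplace transform $s^{-a}e^{c/s}$. Linear combinations of independent variables of this kind include the Gaussian quadratic forms. Exact formulas and asymptotics for two summands can be found in \cite{GS26}.

Let $G_i\sim\Gamma(a_i,b_i,\lambda_i)$, $i=1,2$, be independent, and put $D=G_1-G_2$ and $S=G_1+G_2$. Gaunt and Ouimet \cite[Theorem 2.3]{GO26} characterised log-convexity of the density of $D$ on each half-line. They also showed that the condition $a_1,a_2\ge1$ is sufficient for log-concavity on $\R$, and necessary when $\lambda_1=\lambda_2=0$. For $S$ with unequal scales, their necessary and sufficient conditions \cite[Theorem 2.4]{GO26} assume centrality, and the one for log-concavity also assumes equal shapes. The aim of this paper is to remove these restrictions. A single noncentral gamma density is log-concave exactly when $a\ge1$, whatever the value of $\lambda$ \cite[Theorem 1]{Yu11}, so one might expect noncentrality to be irrelevant for $D$ and $S$ too. This turns out to be false.

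Our main result, Theorem \ref{thm:diff}, covers all six parameters of $D$. Suppose that $a_1\le a_2$ and $a_1<1$. If $a_1+a_2\le3$, then the density is never log-concave, because of its behaviour at the origin. If $a_1+a_2>3$, then it is log-concave exactly when $\lambda_1$ reaches a finite positive threshold. We do not have a closed form for this threshold in general. We identify it when $\lambda_2=0$ and $a_2\le3$, and for $a_2\ge3$ we give upper and lower bounds that agree up to a factor depending only on $a_1$.

Theorem \ref{thm:sum} gives the analogous threshold classifications of log-concavity and log-convexity for $S$ when $b_1\ne b_2$. In particular, a noncentral sum can be log-convex, which is impossible for equal scales. Theorem \ref{thm:general} treats any finite number of summands, and Corollary \ref{cor:qf} applies it to Gaussian quadratic forms. For example, an indefinite form with exactly one positive eigenvalue is log-concave for some mean vector if and only if its rank is at least seven.

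Several of our tools come from earlier work. Monotonicity in the parameters is deduced, by exponential tilting, from the convolution theorem of Barlow, Marshall and Proschan \cite{BMP63}; see \cite{JG06,MXH18} for other results on preservation of log-concavity under summation. We follow Yu \cite{Yu11} in using a differential equation to examine the zeros of the second derivative of a log-density. The two sequence inequalities in Section \ref{sec:proofsum} are instances of results of Hansen \cite{Ha88}, and we include short direct proofs. For central chi-square variables with positive weights, the sufficiency in Theorem \ref{thm:general}(i) also follows by tilting from a theorem of Mukerjee and Ong \cite{MO15}. As far as we know, the critical total shape $3$ and the noncentrality thresholds for $D$ and $S$ have not appeared before. Section \ref{sec:results} contains the statements and Section \ref{sec:proofs} the proofs.

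\section{Results}\label{sec:results}

A nonnegative function is log-concave if its logarithm, with values in $[-\infty,\infty)$, is concave. A positive function is log-convex if its logarithm is convex. We call a random variable log-concave if it has a log-concave density on $\R$. Functions given on $(0,\infty)$ are extended by zero when necessary. For auxiliary variables we allow $a=0$ in \eqref{eq:mgf}, which gives a compound Poisson law. The shapes $a_i$ in the theorems are always positive.

We first collect the known facts that we need.

\begin{lemma}[Standard facts]\label{lem:facts}\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item A sum of independent log-concave random variables is log-concave. So is an absolutely continuous weak limit of log-concave random variables.
\item If two independent nonnegative random variables have log-concave survival functions, then so does their sum.
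\item Let $a\ge1$, $c\ge0$ and $g=g_{a,c}$. Then, for $x>0$,
\[
xg''(x)+(2-a)g'(x)=cg(x),\qquad \frac{g'(x)}{g(x)}=\frac{a-1}{x}+\sum_k\frac1{x+\tau_k},
\]
where $\tau_k>0$ and the sum is empty if $c=0$. In particular, $g$ is log-concave.
\end{enumerate}
\end{lemma}

The next lemma lets us add summands that are not themselves log-concave. It also supplies a necessary condition for log-concavity.

\begin{lemma}[Adding a summand]\label{lem:add}
Let $X$ be log-concave with density $p$. Let $b>0$, and suppose that $\EE[e^{tX}]=\infty$ for all $t>1/b$.
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item The function $e^{x/b}p(x)$ is nondecreasing, and $s\mapsto s\,\EE[e^{(1/b-s)X}]$ is log-convex on every subinterval of $(0,\infty)$ on which it is finite.
\item If $Y\ge0$ is independent of $X$ and $K(y):=\EE[e^{Y/b};Y\le y]$ is log-concave, then $X+Y$ is log-concave.
\item If $Y\sim\Gamma(a,b',\lambda)$ is independent of $X$, with $a,\lambda\ge0$ and $0<b'\le b$, then $X+Y$ is log-concave.
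\end{enumerate}
\end{lemma}

We can now state the main theorem. Replacing $D$ by $-D$ shows that the assumption $a_1\le a_2$ costs nothing. We write $M$ for Kummer's function ${}_1F_1$ \cite[Chapter 13]{NIST}, and set
\[
\kappa(a):=1-a+\sqrt{1-a},\qquad 0<a<1.
\]
For $c\ge0$, the inequality $c\ge\kappa(a)$ is equivalent to $(a+c)^2\ge a+2c$.

\begin{theorem}[Log-concavity of noncentral gamma differences]\label{thm:diff}
Let $G_i\sim\Gamma(a_i,b_i,\lambda_i)$, $i=1,2$, be independent, with $a_1\le a_2$. Let $p_-$ be the density of $D=G_1-G_2$, and put
\[
c_1:=\frac{\lambda_1b_2}{b_1+b_2},\qquad c_2:=\frac{\lambda_2b_1}{b_1+b_2}.
\]
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item If $a_1\ge1$, then $p_-$ is log-concave on $\R$.
\item If $a_1<1$ and $a_1+a_2\le3$, then $p_-$ is not log-concave on $\R$.
\item If $a_1<1$ and $a_1+a_2>3$, then there is a number $c^*=c^*(a_1,a_2,c_2)\in(0,\infty)$ such that $p_-$ is log-concave on $\R$ if and only if $c_1\ge c^*$. It is nonincreasing in each of its arguments.
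\item In case {\rm(iii)},
\begin{equation}\label{eq:lower}
c^*\ge\frac{(1-a_1)^{3/2}}{10\sqrt{a_2+2c_2}}.
\end{equation}
If also $a_2\ge3$, then
\begin{equation}\label{eq:upper}
c^*\le\min\left\{\kappa(a_1),\ \frac{24}{\sqrt{a_2+c_2-2}}\right\}.
\end{equation}
\item In case {\rm(iii)} with $\lambda_2=0$, the density $p_-$ is log-concave on $\R$ if and only if $t\mapsto\EE[(Z+t)^{a_2-1}]$ is log-concave on $[0,\infty)$, where $Z\sim\Gamma(a_1,1,c_1)$. If also $a_2\le3$, then, with $A=a_1+a_2$, this holds if and only if
\begin{equation}\label{eq:kummer}
\frac{M(A-3,a_1,c_1)\,M(A-1,a_1,c_1)}{M(A-2,a_1,c_1)^2}\le\frac{(a_2-1)(A-3)}{(a_2-2)(A-2)}.
\end{equation}
In particular, $c^*(a_1,3,0)=\kappa(a_1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) is \cite[Theorem 2.3(iii)]{GO26}. Since $c^*>0$, setting $\lambda_1=\lambda_2=0$ in parts (i)--(iii) recovers \cite[Theorem 2.3(iv)]{GO26}. By part (iv), for fixed $a_1<1$ the threshold has exact order $(a_2+c_2)^{-1/2}$ on the whole range $a_2\ge3$, $c_2\ge0$.
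\end{remark}

Sums with equal scales are classified in \cite[Theorem 2.4(iii)]{GO26}. The following theorem covers the remaining sums.

\begin{theorem}[Shape of sums with unequal scales]\label{thm:sum}
Let $G_i\sim\Gamma(a_i,b_i,\lambda_i)$, $i=1,2$, be independent, with $b_1>b_2$. Let $p_+$ be the density of $S=G_1+G_2$ on $(0,\infty)$, and put
\[
d_1:=\frac{\lambda_1b_2}{b_1-b_2},\qquad d_2:=\frac{\lambda_2b_1}{b_1-b_2}.
\]
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item If $a_1\ge1$, then $p_+$ is log-concave. If $a_1+a_2<1$, then it is not.
\item If $a_1<1\le a_1+a_2$, then there is a number $d^*=d^*(a_1,a_2,d_2)\in(0,\kappa(a_1)]$ such that $p_+$ is log-concave if and only if $d_1\ge d^*$. It is nonincreasing in each argument, and $d^*(a_1,1-a_1,0)=\kappa(a_1)$.
\item The density $p_+$ is log-convex if and only if $\lambda_1=0$, $a_1+a_2\le1$ and $d_2\le d_*$, for a finite number $d_*=d_*(a_1,a_2)$. We have $d_*\ge\sqrt{a_1}-a_1$, with equality if $a_1+a_2=1$.
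\end{enumerate}
\end{theorem}

We next allow more summands. Let $w_1,\dots,w_n$ be distinct nonzero real numbers; terms with a common weight can always be merged, by \eqref{eq:mgf}. Call an index $i$ \emph{extreme} if $w_i$ is the largest positive weight or the smallest negative weight.

\begin{theorem}[Finite linear combinations]\label{thm:general}
Let $G_i\sim\Gamma(a_i,1,\lambda_i)$, $1\le i\le n$, be independent, and put $A_\pm:=\sum_{i:\,\pm w_i>0}a_i$. Let $\mathcal L$ be the set of $(\lambda_1,\dots,\lambda_n)\in[0,\infty)^n$ for which $\sum_iw_iG_i$ is log-concave. Then $\mathcal L$ is closed and is stable under increasing any coordinate. Moreover:
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item $\mathcal L=[0,\infty)^n$, or equivalently $0\in\mathcal L$, if and only if $a_i\ge1$ for every extreme index $i$.
\item If the weights have a common sign, then $\mathcal L$ is empty if and only if $A_++A_-<1$.
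\item If both signs occur, then $\mathcal L$ is empty if and only if $\min\{A_+,A_-\}<1$ and $A_++A_-\le3$.
\end{enumerate}
\end{theorem}

For half-integer shapes, these conditions can be read off from the spectrum of a matrix.

\begin{corollary}[Gaussian quadratic forms]\label{cor:qf}
Let $\xi\sim N(\mu,I)$, and let $W\ne0$ be a real symmetric matrix with $n_+$ positive and $n_-$ negative eigenvalues, counted with multiplicity.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item The form $\xi^\top W\xi$ is log-concave for every $\mu$, or equivalently for $\mu=0$, if and only if the largest positive eigenvalue and the smallest negative eigenvalue, whenever they exist, have multiplicity at least two.
\item It is log-concave for no $\mu$ if and only if either $n_++n_-=1$, or $\min\{n_+,n_-\}=1$ and $n_++n_-\le6$.
\item If $\zeta_0,\dots,\zeta_6$ are independent standard normal variables and $m\in\R$, then $(\zeta_0+m)^2-\zeta_1^2-\dots-\zeta_6^2$ is log-concave if and only if $m^2\ge2+2\sqrt2$.
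\end{enumerate}
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:facts}}

For (i), see \cite[Theorem 7]{Pr73} and the review \cite{SW14}. Part (ii) is the closure of the increasing hazard rate class under convolution \cite{BMP63}. The differential equation in (iii) follows term by term from \eqref{eq:g}. The product formula for the Bessel function $J_{a-1}$ \cite[Eq.~10.21.15]{NIST}, whose positive zeros we denote by $j_k$, gives
\[
g_{a,c}(x)=\frac{x^{a-1}}{\Gamma(a)}\prod_{k\ge1}\left(1+\frac{4cx}{j_k^2}\right).
\]
Logarithmic differentiation completes the proof.

\subsection{Proof of Lemma \ref{lem:add}}

The function $q(x):=e^{x/b}p(x)$ is log-concave. If it were not nondecreasing, it would decay at least exponentially at $+\infty$, and $\EE[e^{tX}]$ would be finite for some $t>1/b$. So $q$ is nondecreasing. We take it to be right-continuous, and note that $q(-\infty)=0$. By Tonelli's theorem,
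\begin{equation}\label{eq:dq}
s\,\EE[e^{(1/b-s)X}]=\int_\R e^{-sx}\,\rd q(x),\qquad s>0,
\end{equation}
which is log-convex by H\"older's inequality. This proves (i).

For large $n$, the functions $q(x\wedge n)/q(n)$ and $K(x\wedge n)/K(n)$ are log-concave distribution functions of random variables $U,V\le n$, which we take to be independent. Lemma \ref{lem:facts}(ii), applied to $n-U$ and $n-V$, shows that $U+V$ has a log-concave distribution function. In other words,
\[
x\mapsto\int_{[0,n]}q\big((x-y)\wedge n\big)\,\rd K(y)
\]
is log-concave. As $n\to\infty$, this function increases to $e^{x/b}\EE[p(x-Y)]$, which proves (ii).

In (iii), the hypothesis on $X$ also holds with $b'$ in place of $b$, so we may assume that $b'=b$. Comparing Laplace transforms gives $K=b^{-a}e^{-\lambda}g_{a+1,\lambda/b}$ on $(0,\infty)$. This is log-concave by Lemma \ref{lem:facts}(iii), so (ii) applies.

\subsection{Proof of Theorem \ref{thm:diff}}\label{sec:proofdiff}

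Rescale so that $1/b_1+1/b_2=1$. Then $c_i=\lambda_i/b_i$, and $e^{x/b_1}p_-(x)$ is a constant multiple of
\begin{equation}\label{eq:q}
q(x):=\int_0^\infty g_{a_1,c_1}(z)\eta(z-x)\,\rd z,\qquad \eta(y):=e^{-y}g_{a_2,c_2}(y).
\end{equation}
The two-sided Laplace transform of $q$ is
\begin{equation}\label{eq:qhat}
\hat q(s)=s^{-a_1}(1-s)^{-a_2}\exp\left(\frac{c_1}{s}+\frac{c_2}{1-s}\right),\qquad 0<\operatorname{Re}s<1.
\end{equation}
Thus log-concavity depends only on $(a_1,a_2,c_1,c_2)$. By Lemma \ref{lem:add}(iii), applied to $D$ and to $-D$, it persists when any of these four parameters is increased. We refer to this as \emph{monotonicity}.

Part (i) follows from Lemma \ref{lem:facts}(i) and (iii). We prove the other parts in the order (ii), (v), (iii), (iv).

\paragraph{Part (ii).}
For later use we prove more. Let $X_+$ and $X_-$ be independent finite sums of independent noncentral gamma variables, with total shapes $A_+\in(0,1)$ and $A_->0$, where $A_++A_-\le3$. We show that $X_+-X_-$ is not log-concave. By Lemma \ref{lem:add}(iii), we may increase a shape in $X_-$ and assume that $A_++A_-=3$. Then $2<A_-<3$.

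We use a classical mixture representation (see \cite{Ru62}). Let $\epsilon$ be the smallest scale that occurs, and write $f_\alpha=f_{\alpha,\epsilon,0}$. With $z=(1-\epsilon t)^{-1}$ and $\rho=\epsilon/b\le1$, we have $(1-bt)^{-1}=\rho z/(1-(1-\rho)z)$. So \eqref{eq:mgf} is $z^a$ times a probability generating function in $z$ with positive constant term. The densities of $X_\pm$ therefore have the form
\[
h_\pm=\sum_{n\ge0}\omega_n^\pm f_{A_\pm+n},\qquad \omega_n^\pm\ge0,\quad \sum_n\omega_n^\pm=1,\quad \omega_0^\pm>0.
\]
On $(0,\infty)$ we have $f_\alpha'=(f_{\alpha-1}-f_\alpha)/\epsilon$ for $\alpha>1$, and $f_\alpha\le1/\epsilon$ for $\alpha\ge1$. Hence $h_-$, $h_-'$ and $h_-''-\omega_0^-\epsilon^{-2}f_{A_--2}$ are bounded.

The density of $X_--X_+$ is $h(t)=\int_0^\infty h_+(y)h_-(y+t)\,\rd y$, and for $t>0$ we may differentiate twice under the integral. As $t\downarrow0$, $h(t)$ has a positive limit and $h'(t)$ stays bounded. On the other hand, for some constant $C$,
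\[
h''(t)\ge\frac{\omega_0^+\omega_0^-}{\epsilon^2}\int_0^\infty f_{A_+}(y)f_{A_--2}(y+t)\,\rd y-C.
\]
This tends to $\infty$ by Fatou's lemma, because $y^{A_+-1}y^{A_--3}=1/y$. So $hh''>(h')^2$ for small $t>0$, and $h$ is not log-concave.

\paragraph{Part (v).}
Put $\beta=a_2-1>1$ and $m_r(t)=\EE[(Z+t)^r]$. By \eqref{eq:q},
\[
q(x)=Ce^x\,\EE[(Z-x)_+^\beta]
\]
with $C>0$. Thus $u:=q'/q$ satisfies $u<1$, and $m_\beta$ is log-concave on $[0,\infty)$ exactly when $q$ is log-concave on $(-\infty,0]$. From \eqref{eq:g},
\begin{equation}\label{eq:moments}
m_r(0)=e^{-c_1}\sum_{k\ge0}\frac{c_1^k}{k!}\frac{\Gamma(a_1+k+r)}{\Gamma(a_1+k)}=e^{-c_1}\frac{\Gamma(a_1+r)}{\Gamma(a_1)}M(a_1+r,a_1,c_1),\qquad r>-a_1.
\end{equation}

The characteristic function of $D$ is $O(|t|^{-A})$ with $A>3$, so $q\in C^2(\R)$. By \eqref{eq:qhat},
\[
-s^2(1-s)\hat q'(s)=\big((a_1s+c_1)(1-s)-a_2s^2\big)\hat q(s).
\]
Inverting the transform gives, in the sense of distributions,
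\begin{equation}\label{eq:ode}
xq'''=(x+A-3)q''+(2-a_1+c_1)q'-c_1q.
\end{equation}
The right side is continuous, so $q$ is $C^3$ away from $0$. The right side vanishes at $0$, since otherwise $q''$ would be unbounded there. In terms of $u$, equation \eqref{eq:ode} reads
\begin{equation}\label{eq:riccati}
xu''=(x+A-3-3xu)u'+(1-u)\Psi(x,u),
\end{equation}
where the left side is interpreted as $0$ at $x=0$, and
\[
\Psi(x,u):=xu^2+\frac{(A-3)u^2+(2-a_1)u}{1-u}-c_1.
\]
Assume that $u'\le0$ on $(-\infty,0]$. We show in three steps that $u'\le0$ on $(0,\infty)$.

First, $c_1>0$ and $u(0)>0$. Indeed, \eqref{eq:moments} gives $m_\beta(0)\ge(A-2)m_{\beta-1}(0)$, so
\[
u(0)=1-\frac{\beta m_{\beta-1}(0)}{m_\beta(0)}\ge-\frac{1-a_1}{A-2},
\]
with equality if $c_1=0$. Equation \eqref{eq:riccati} at $0$ gives
\[
u(0)\big[(A-3)u(0)+2-a_1+c_1\big]\ge c_1,
\]
and the bracket is positive by the preceding bound. Hence $u(0)\ge0$. This excludes $c_1=0$, and then $u(0)>0$.

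Second, $u>0$ on $(0,\infty)$. Otherwise $q'$ has a first positive zero $x_0$, and $q''(x_0)\le0$. By \eqref{eq:ode}, $q'''<0$ at every $x>0$ where $q'\le0$ and $q''\le0$. So $q'$ and $q''$ are negative just to the right of $x_0$, and both decrease for as long as both are negative. They therefore stay negative on $(x_0,\infty)$, which is impossible since $q>0$.

Third, suppose that $(x_1,x_2)\subseteq(0,\infty)$ is a maximal interval on which $u'>0$. Then $x_2<\infty$, since otherwise $q$ would grow exponentially, whereas $\hat q(s)<\infty$ for all small $s>0$. We have $u'(x_1)=u'(x_2)=0$, and \eqref{eq:riccati} gives
\[
\Psi(x_1,u(x_1))\ge0\ge\Psi(x_2,u(x_2)).
\]
But $0<u(x_1)<u(x_2)<1$, and $\Psi$ is strictly increasing in both variables on $[0,\infty)\times(0,1)$. This contradiction proves the first assertion of (v).

Now let $a_2\le3$, so that $1<\beta\le2$. On $(0,\infty)$ we have $m_\beta',m_\beta''>0$ and $m_\beta'''\le0$, whence
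\[
\big((m_\beta')^2-m_\beta m_\beta''\big)'=m_\beta'm_\beta''-m_\beta m_\beta'''>0.
\]
So $m_\beta$ is log-concave on $[0,\infty)$ if and only if $(m_\beta')^2\ge m_\beta m_\beta''$ at $0$, that is,
\begin{equation}\label{eq:zero}
(\beta-1)m_{\beta-2}(0)m_\beta(0)\le\beta\,m_{\beta-1}(0)^2.
\end{equation}
By \eqref{eq:moments}, this is \eqref{eq:kummer}. For $a_2=3$ it says that $\operatorname{Var}(Z)\le(\EE Z)^2$, or $a_1+2c_1\le(a_1+c_1)^2$, which means $c_1\ge\kappa(a_1)$.

\paragraph{Part (iii) and the lower bound in (iv).}
By \eqref{eq:moments} and \cite[Eq.~13.7.1]{NIST}, $m_r(0)\sim c_1^r$ as $c_1\to\infty$. Hence \eqref{eq:zero} holds for large $c_1$. Thus the parameters $(a_1,\min\{a_2,3\},c_1,0)$ give a log-concave density for large $c_1$, and by monotonicity so do $(a_1,a_2,c_1,c_2)$. The set of admissible $c_1$ is closed by Lemma \ref{lem:facts}(i). By monotonicity it is a half-line $[c^*,\infty)$, and $c^*$ is nonincreasing in each argument.

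If $D$ is log-concave, then $s\hat q(s)$ is log-convex on $(0,1)$ by Lemma \ref{lem:add}(i). That is,
\[
\frac{a_1-1}{s^2}+\frac{2c_1}{s^3}+\frac{a_2}{(1-s)^2}+\frac{2c_2}{(1-s)^3}\ge0.
\]
With $\tau=s/(1-s)$, it follows that $2c_1\ge(1-a_1)\tau/(1+\tau)-(a_2+2c_2)\tau^3$. Choose $\tau=\frac12\sqrt{(1-a_1)/(a_2+2c_2)}$, which is at most $\frac12$. Then $2c_1\ge(\frac23-\frac14)(1-a_1)\tau$. This proves \eqref{eq:lower}, and in particular $c^*>0$.

\paragraph{The upper bound in (iv).}
Let $a_2\ge3$ and $N=a_2+c_2-2$. Monotonicity and (v) give $c^*\le\kappa(a_1)<2$, which proves \eqref{eq:upper} if $\sqrt N\le12$. Assume that $\sqrt N>12$, and put $c=24/\sqrt N$, so that
\begin{equation}\label{eq:room}
20/c\le\sqrt N-2.
\end{equation}
By Lemma \ref{lem:add}(iii), it suffices to prove that $G_0-G_2$ is log-concave, where $G_0\sim\Gamma(0,b_1,b_1c)$ is independent of $G_2$. Define
\[
\Phi(z):=\frac{g_{2,1}(z)}{z}=\sum_{k\ge0}\frac{z^k}{k!(k+1)!},\qquad \phi:=\frac{\Phi'}{\Phi},\qquad \gamma(z):=c\,\Phi(cz).
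\]
By Lemma \ref{lem:facts}(iii), $\phi$ is decreasing on $[0,\infty)$, and $\phi(0)=1/2$. The measure $\delta_0+\gamma(z)\,\rd z$ on $[0,\infty)$ has Laplace transform $e^{c/s}$. So, as in \eqref{eq:q}, we must prove log-concavity of
\[
P(t):=\eta(t)+R(t),\qquad R(t):=\int_0^\infty\gamma(z)\eta(t+z)\,\rd z.
\]
The function $P$ is positive and $C^1$ on $\R$. On $(-\infty,0]$ it equals $R$, which is log-concave because, up to a constant and an exponential factor, it is a convolution of log-concave densities. It remains to show that $(P')^2\ge PP''$ at each $t>0$.

\emph{Step 1: an inequality for $(P')^2-PP''$.} By Lemma \ref{lem:facts}(iii),
\begin{equation}\label{eq:ell}
\ell(s):=\frac{\eta'(s)}{\eta(s)}=-1+\frac{a_2-1}{s}+\sum_k\frac1{s+\tau_k},\qquad s>0,
\end{equation}
which decreases from $\infty$ to $-1$. Fix $t>0$, and put
\begin{gather*}
\ell_0=\ell(t),\qquad \Delta(z)=\ell_0-\ell(t+z),\qquad \psi(z)=c\phi(cz)+\ell_0,\\
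\pi(\rd z)=\gamma(z)\eta(t+z)\,\rd z\quad(z>0),\qquad J=\int\Delta\,\rd\pi.
\end{gather*}
Then $\Delta$ is nonnegative and increasing, and $\psi$ is decreasing. Let $T$ be the operator $Tf=f'-\ell_0f$. At the point $t$ we have $T\eta=0$, $T^2\eta=\ell'\eta\le0$ and $TR=-J$. Integrating by parts in $z$ in the integrals for $TR$ and $T^2R$ gives
\[
J=c\,\eta(t)+\int\psi\,\rd\pi,\qquad T^2R(t)=\int\psi\Delta\,\rd\pi.
\]
Since $(P')^2-PP''=(TP)^2-P\,T^2P$, we obtain, at $t$,
\begin{equation}\label{eq:W}
(P')^2-PP''\ge J^2-\big(\eta(t)+R(t)\big)\int\psi\Delta\,\rd\pi=\eta(t)\int(c-\psi)\Delta\,\rd\pi+B,
\end{equation}
where
\begin{align*}
B&:=\int\psi\,\rd\pi\int\Delta\,\rd\pi-\int\rd\pi\int\psi\Delta\,\rd\pi\\
&\phantom{:}=\iint_{w<z}\big(\psi(w)-\psi(z)\big)\big(\Delta(z)-\Delta(w)\big)\,\pi(\rd w)\pi(\rd z)\ge0.
\end{align*}
If $\ell_0\le c/2$, then $\psi\le c$ and we are done. Assume that $\ell_0>c/2$. As $c-\psi\ge-\ell_0$, it is enough by \eqref{eq:W} to prove that $B\ge\eta'(t)J$.

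\emph{Step 2: growth of $\eta$.} Define $s_*$ by $1/\ell(s_*)=\sqrt N-2$. We claim that $s\eta''(s)\ge\eta'(s)$ on $(0,s_*]$. By \eqref{eq:ell}, $s\ell'\ge-(1+\ell)$. This bound and the differential equation in Lemma \ref{lem:facts}(iii) give, respectively,
\[
\frac{s\eta''-\eta'}{\eta}\ge s\ell^2-2\ell-1,\qquad \frac{s\eta''-\eta'}{\eta}=(a_2-3)\ell+N-s\ell\left(2+\frac1\ell\right).
\]
If $s\ell\ge2+1/\ell$, the first relation proves the claim. Otherwise the second does, because $(2+1/\ell)^2\le N$ on $(0,s_*]$.

Consequently, on $(0,s_*]$ both $\eta(s)$ and $\eta'(s)/s$ are nondecreasing, and $(1/\ell)'=1-\eta\eta''/(\eta')^2\le1$. Put $z_0=9/c$. Since $1/\ell(t)<2/c$, it follows from \eqref{eq:room} that $s_*\ge t+2z_0$. Hence $\Delta(z)\gamma(z)\eta(t+z)$ is nondecreasing on $[0,2z_0]$, and so
\begin{equation}\label{eq:half}
\int_{z_0}^\infty\Delta\,\rd\pi\ge\frac J2.
\end{equation}
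Also, for $0\le w\le z_0$,
\begin{equation}\label{eq:growth}
\eta(t+w)\ge\frac{\eta'(t)}t\int_t^{t+w}s\,\rd s\ge\eta'(t)\,\frac{w(t+w)}{2t}.
\end{equation}

\emph{Step 3: the bound on $B$.} By \eqref{eq:ell}, $\Delta$ is a sum of positive multiples of functions $z\mapsto z/(r+z)$ with $r\ge t$. For each of them and $0<w\le z_0$,
\[
1-\frac{w/(r+w)}{z_0/(r+z_0)}=\left(1-\frac w{z_0}\right)\frac r{r+w}\ge\left(1-\frac w{z_0}\right)\frac t{t+w}.
\]
Therefore $\Delta(z)-\Delta(w)\ge\Delta(z)(1-w/z_0)\,t/(t+w)$ whenever $w\le z_0\le z$. On the same region, $\psi(w)-\psi(z)\ge c(\phi(cw)-\phi(9))$. Restrict the integral defining $B$ to this region, apply \eqref{eq:half} and \eqref{eq:growth}, and substitute $w=z_0v$. The result is
\[
B\ge\frac{81}4\,\eta'(t)J\int_0^1v(1-v)\big(\Phi'(9v)-\phi(9)\Phi(9v)\big)\,\rd v.
\]
With $t_k=9^k/(k!(k+1)!)$, we have
\begin{align*}
\phi(9)&=\frac{\sum_kt_k/(k+2)}{\sum_kt_k}=\frac{5.198\ldots}{20.447\ldots}<0.255,\\
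\int_0^1v(1-v)\Phi(9v)\,\rd v&=\sum_k\frac{t_k}{(k+2)(k+3)}=1.1166\ldots,\\
\int_0^1v(1-v)\Phi'(9v)\,\rd v&=\sum_k\frac{t_k}{(k+2)^2(k+3)}=0.3375\ldots.
\end{align*}
(The terms with $k\ge12$ contribute less than $10^{-6}$ to each sum.) Since $0.337-0.255\times1.117>0.052>4/81$, we conclude that $B\ge\eta'(t)J$. This proves \eqref{eq:upper}.

\subsection{Proof of Theorem \ref{thm:sum}}\label{sec:proofsum}

Rescale so that $1/b_2-1/b_1=1$, and put $A=a_1+a_2$. Then $d_i=\lambda_i/b_i$, and $e^{x/b_2}p_+(x)$ is a constant multiple of the function $F$ with Laplace transform
\begin{equation}\label{eq:Fhat}
\hat F(s)=(s-1)^{-a_1}s^{-a_2}\exp\left(\frac{d_1}{s-1}+\frac{d_2}s\right),\qquad s>1.
\end{equation}
Expanding in powers of $1/s$ gives
\begin{equation}\label{eq:Fseries}
F(x)=\sum_{n\ge0}\frac{e_nx^{A+n-1}}{\Gamma(A+n)},\qquad \sum_{n\ge0}e_nz^n=(1-z)^{-a_1}\exp\left(\frac{d_1z}{1-z}+d_2z\right),
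\end{equation}
where $e_n>0$. Let $\rho_n=e_{n+1}/e_n$, and let $\pi_n(x)$ be the $n$th term of the series for $F(x)$ divided by $F(x)$. Then
\[
\frac{F'(x)}{F(x)}=(A-1)\frac{\pi_0(x)}x+\sum_{n\ge0}\rho_n\pi_n(x).
\]
The probability vectors $(\pi_n(x))_n$ have monotone likelihood ratio in $x$, so they increase stochastically with $x$. Thus $F$ is log-concave if $A=1$ and $(\rho_n)$ is nonincreasing, and $F$ is log-convex if $A\le1$ and $(\rho_n)$ is nondecreasing. If $A=1$, then also
\begin{equation}\label{eq:origin}
(\log F)''(0+)=\rho_0(\rho_1-\rho_0)=\tfrac12\big(a_1+2d_1-(a_1+d_1+d_2)^2\big).
\end{equation}
The second equality in \eqref{eq:origin} holds for every $A$.

\paragraph{Parts (i) and (ii).}
If $a_1\ge1$, apply Lemma \ref{lem:add}(iii) with $X=G_1$ and $Y=G_2$. If $A<1$, then $p_+$ is unbounded near $0$, so it is not log-concave. This proves (i).

Next let $A=1$ and $d_2=0$. By \eqref{eq:origin}, log-concavity requires $d_1\ge\kappa(a_1)$. Conversely, this condition gives $\rho_1\le\rho_0=a_1+d_1$. Differentiating the generating function in \eqref{eq:Fseries} yields
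\[
(n+1)e_{n+1}=(2n+a_1+d_1)e_n-(n+a_1-1)e_{n-1},\qquad n\ge1.
\]
That is, $\rho_n=T_n(\rho_{n-1})$, where
\[
T_n(\rho)=2-\frac1\rho+\frac{d_1-(2-a_1)(1-1/\rho)}{n+1}.
\]
For $n\ge1$, $T_n(\rho)$ increases with $\rho$. For $0<\rho\le\rho_0$ it decreases with $n$, because
\[
d_1-(2-a_1)(1-1/\rho_0)=\big((a_1+d_1-1)^2+1-a_1\big)/\rho_0>0.
\]
By induction $(\rho_n)$ is nonincreasing, so $F$ is log-concave.

Now let $a_1<1\le A$. By Lemma \ref{lem:add}(iii), log-concavity persists when any of $a_1,a_2,d_1,d_2$ is increased. Together with the case just treated and Lemma \ref{lem:facts}(i), this shows that the admissible $d_1$ form a half-line $[d^*,\infty)$, with $d^*\le\kappa(a_1)$ nonincreasing in each argument. If $d_1=0$, then $s\hat F(1+s)$ is $s^{1-a_1}$ times a function that is smooth and positive near $0$. It is therefore not log-convex, and Lemma \ref{lem:add}(i) gives $d^*>0$.

\paragraph{Part (iii).}
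Suppose that $p_+$ is log-convex. The log-convex function $e^{-x}F(x)$ has a finite Laplace transform at every $s>0$. It cannot grow exponentially, so it is nonincreasing. This forces $A\le1$ by \eqref{eq:Fseries}. It also gives $\hat F(1+s)=O(1/s)$ as $s\downarrow0$, which forces $d_1=0$.

From now on let $d_1=0$ and $A\le1$, and write $d=d_2$. Let $\mathcal I$ be the closed set of those $d\ge0$ for which $F$ is log-convex. For $d\in\mathcal I$ the density $p_+$ is nonincreasing, hence a mixture of uniform densities on intervals $(0,y)$, and so $\EE[S^2]\ge\frac43(\EE S)^2$. Since $\EE[S^2]/(\EE S)^2\to1$ as $d\to\infty$, the set $\mathcal I$ is bounded.

In the present case \eqref{eq:Fseries} yields $(n+1)e_{n+1}=(n+a_1+d)e_n-de_{n-1}$, that is,
\[
\rho_n=1-\frac{1-a_1-d+d/\rho_{n-1}}{n+1},\qquad n\ge1.
\]
If $d\le\sqrt{a_1}-a_1$, then the right side is nondecreasing in $n$ and in $\rho_{n-1}$, and $\rho_1\ge\rho_0$ by \eqref{eq:origin}. By induction $(\rho_n)$ is nondecreasing. Hence $[0,\sqrt{a_1}-a_1]\subseteq\mathcal I$, with equality if $A=1$, by \eqref{eq:origin}.

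It remains to prove that $\mathcal I$ is an interval when $A<1$. Since $\mathcal I$ is closed, it suffices to show that it contains a left neighbourhood of each of its positive points. Put $U=F'/F$. We first check that, uniformly for bounded $d$,
\begin{equation}\label{eq:ends}
\lim_{x\downarrow0}x^2U'(x)=1-A>0,\qquad \lim_{x\to\infty}x^2U'(x)=1-a_1>0.
\end{equation}
The first limit follows from \eqref{eq:Fseries}. For the second, let $H(y)=ye^{-y}g_{a_2,d}(y)$. The convolution formula gives
\[
V(x):=\Gamma(a_1)x^{1-a_1}e^{-x}F(x)=\int_0^1(1-v)^{a_1-1}H(xv)\,\frac{\rd v}v.
\]
Let $\vartheta=x\,\rd/\rd x$. For $j\le2$ and bounded $d$, we have $|\vartheta^jH(y)|\le Cy^{a_2}e^{-y/2}$. Splitting the integral at $x/2$, we find that
\[
\vartheta^jV(x)=\int_0^x\left(1-\frac yx\right)^{a_1-1}\vartheta^jH(y)\,\frac{\rd y}y\longrightarrow\int_0^\infty\vartheta^jH(y)\,\frac{\rd y}y
\]
uniformly for bounded $d$. The limit is $e^d$ for $j=0$, and $0$ for $j=1,2$. So $x^2(\log V)''\to0$, which proves \eqref{eq:ends}.

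Fix a positive $d\in\mathcal I$. Then $U$ is nondecreasing and at most $1$, so $U<1$ by \eqref{eq:ends}. Let $Q(x)=\int_0^xF(y)\,\rd y$. Differentiating \eqref{eq:Fhat} in $d$ gives $\partial_dF=Q$. Differentiating it in $s$ gives the first of the following equations, and the second is the derivative of the first:
\begin{align*}
xF''+(2-A-x)F'+(a_2-1-d)F+dQ&=0,\\
xF'''+(3-A-x)F''+(a_2-2-d)F'+dF&=0.
\end{align*}
Let $x$ be a zero of the nonnegative function $U'$. Then $U''(x)=0$ too, so $F^{(j)}=U^jF$ at $x$ for $j\le3$. The second equation shows that $U(x)\ne0$. Subtracting $U$ times the first equation from the second gives $d(1-UQ/F)=U(1-U)$. Therefore, at $x$,
\[
\partial_dU'=(Q/F)''=-U(1-UQ/F)=-U^2(1-U)/d<0.
\]
By \eqref{eq:ends}, there is a compact interval in $(0,\infty)$ outside which $U'>0$ for all parameter values in $[0,d]$. Within that interval, a small decrease of $d$ increases $U'$ on a neighbourhood of its zero set, and keeps it positive elsewhere by compactness. So $\mathcal I$ contains a left neighbourhood of $d$, as required.

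\subsection{Proof of Theorem \ref{thm:general}}

Write $X=\sum_iw_iG_i$. The set $\mathcal L$ is closed by Lemma \ref{lem:facts}(i). It is stable under increasing a coordinate by Lemma \ref{lem:add}(iii), applied to $X$ or $-X$.

If $a_i\ge1$ for every extreme $i$, then the sum of the extreme terms is log-concave, and Lemma \ref{lem:add}(iii) lets us add the other terms one at a time. Conversely, suppose that $0\in\mathcal L$ and that $i$ is extreme, say with $w_i>0$. Then $s\,\EE[e^{(1/w_i-s)X}]$ is $s^{1-a_i}$ times a function that is smooth and positive near $0$. Lemma \ref{lem:add}(i) forces $a_i\ge1$. This proves (i).

If the weights have a common sign and the total shape is less than $1$, then the mixture representation in Section \ref{sec:proofdiff} shows that the density is unbounded, so $\mathcal L$ is empty. Emptiness under the condition in (iii) was established in the proof of Theorem \ref{thm:diff}(ii).

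In the remaining cases we must find a point of $\mathcal L$. Start with a combination that uses only the extreme weights, with shape $A_+$ at the positive one and $A_-$ at the negative one, omitting a sign that does not occur. By Lemma \ref{lem:facts}(iii) or Theorem \ref{thm:diff}, its noncentralities can be chosen to make it log-concave. We show how to move shape from an extreme weight to another weight of the same sign without losing log-concavity.

Let $0<b'<b$, $0<m<1$ and $\lambda=2(b-b')/b'$. Let $h$ be the density of the sum of independent $\Gamma(1-m,b,\lambda)$ and $\Gamma(m,b',0)$ variables. Here $d_1=2>\kappa(1-m)$, so $h$ is log-concave by Theorem \ref{thm:sum}(ii). By Lemma \ref{lem:add}(i), the log-concave function $K(y)=be^{y/b}h(y)$ is nondecreasing. By \eqref{eq:dq}, $e^{-y/b}\,\rd K(y)$ is the law of a random variable $Y\ge0$ with
\[
\EE[e^{tY}]=(1-bt)^m(1-b't)^{-m}\exp\left(\frac{\lambda bt}{1-bt}\right),\qquad t<1/b.
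\]
Consider a log-concave combination whose largest positive weight is $b$, with shape greater than $m$ at that weight. Adding an independent copy of $Y$ moves shape $m$ from $b$ to $b'$ and raises the noncentrality at $b$ by $\lambda$. The result is log-concave by Lemma \ref{lem:add}(ii). Finitely many such moves, and their mirror images for negative weights, produce the shapes $a_1,\dots,a_n$. Hence $\mathcal L$ is nonempty.

\subsection{Proof of Corollary \ref{cor:qf}}

Let $\theta_i$ be the distinct nonzero eigenvalues of $W$, with multiplicities $\nu_i$ and spectral projections $\Pi_i$. Then $\xi^\top W\xi=\sum_i2\theta_iG_i$, with independent $G_i\sim\Gamma(\nu_i/2,1,\|\Pi_i\mu\|^2/2)$. Every vector of noncentralities arises from some $\mu$, so (a) and (b) follow from Theorem \ref{thm:general} with $A_\pm=n_\pm/2$. In (c) we have $a_1=1/2$, $a_2=3$, $c_1=m^2/4$ and $c_2=0$. By Theorem \ref{thm:diff}(v), the condition is $m^2\ge4\kappa(1/2)=2+2\sqrt2$.

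\begin{thebibliography}{99}

\bibitem{BMP63} Barlow, R. E., Marshall, A. W. and Proschan, F. Properties of probability distributions with monotone hazard rate. \emph{Ann. Math. Statist.} $\mathbf{34}$ (1963), 375--389.

\bibitem{GO26} Gaunt, R. E. and Ouimet, F. Log-convexity and log-concavity of noncentral gamma sums and differences. arXiv:2607.09499, 2026.

\bibitem{GS26} Gaunt, R. E. and Sutcliffe, H. L. The non-central gamma sum and difference distributions: exact distribution and asymptotic expansions. arXiv:2605.15386, 2026.

\bibitem{Ha88} Hansen, B. G. On log-concave and log-convex infinitely divisible sequences and densities. \emph{Ann. Probab.} $\mathbf{16}$ (1988), 1832--1839.

\bibitem{JG06} Johnson, O. and Goldschmidt, C. Preservation of log-concavity on summation. \emph{ESAIM Probab. Stat.} $\mathbf{10}$ (2006), 206--215.

\bibitem{MXH18} Mao, T., Xia, W. and Hu, T. Preservation of log-concavity under convolution. \emph{Probab. Eng. Inf. Sci.} $\mathbf{32}$ (2018), 567--579.

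\bibitem{MO15} Mukerjee, R. and Ong, S. H. Variance and covariance inequalities for truncated joint normal distribution via monotone likelihood ratio and log-concavity. \emph{J. Multivar. Anal.} $\mathbf{139}$ (2015), 1--6.

\bibitem{NIST} Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, New York, 2010.

\bibitem{Pr73} Pr\'ekopa, A. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} $\mathbf{34}$ (1973), 335--343.

\bibitem{Ru62} Ruben, H. Probability content of regions under spherical normal distributions, IV. \emph{Ann. Math. Statist.} $\mathbf{33}$ (1962), 542--570.

\bibitem{SW14} Saumard, A. and Wellner, J. A. Log-concavity and strong log-concavity: a review. \emph{Stat. Surv.} $\mathbf{8}$ (2014), 45--114.

\bibitem{Yu11} Yu, Y. The shape of the noncentral chi-square density. arXiv:1106.5241, 2011.

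\end{thebibliography}
\end{document}
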